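\documentclass[aps,pre,groupedaddress]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\pf}{\textit{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{An exact law of dimensionality reduction and decorrelation in trained deep belief networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Deep belief networks learn compact representations without supervision, but what each layer does to its input has been known mainly from simulations. We solve their greedy likelihood training in the limit of large width, at any fixed depth, with as many binary hidden neurons as visible ones. The data come from a random restricted Boltzmann machine anywhere in its paramagnetic phase. We prove that, from small random weights, each layer learns to subtract a threshold from the covariance spectrum of its input. The threshold is the root of one scalar equation. It follows that every layer that learns strictly lowers both the dimensionality and the covariance between neurons. Learning stops at a finite depth, which is of the order of the largest eigenvalue of the data covariance and diverges as the data approach criticality.
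\end{abstract}

\maketitle

\textit{Introduction.}---A deep belief network (DBN) is built by training a restricted Boltzmann machine (RBM) on data, freezing it, and training another RBM on its hidden activities~\cite{HOT,HS}. The procedure needs no labels, which makes it a natural model of a sensory hierarchy whose stages remove redundancy~\cite{Barlow}. Huang~\cite{Huang} proposed to study it through the covariance matrix of neural activity. For random weights, he derived a mean-field recursion for this matrix. For a DBN trained on samples of a random RBM, he observed that the dimensionality falls with depth, that the covariance between neurons weakens, and that the spectrum consists of a bulk and a long tail. In that calculation the learned weights were taken from simulations. Whether the mechanism found for random weights also governs trained ones was left open.

Earlier theories of RBM learning concern a single machine. Models with Gaussian or spherical units are solvable and learn principal components~\cite{Karakida,DF,Tulinski}. For binary units, the growth of a few modes has been described by mean-field methods~\cite{DFF}, and training has been analyzed rigorously when the number of hidden neurons stays bounded~\cite{XKZ}. Binary machines whose weights are prescribed and rotationally invariant have been treated in Ref.~\cite{CO}, and covariance recursions across untrained layers in Ref.~\cite{Schroder}. A theory of the trained stack needs more. The number of hidden neurons is extensive, the weights change by an amount comparable to their size, and the input to each layer is shaped by all the learning below it.

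Here we give such a theory, with complete proofs. It has three conclusions. (i) Training converges, and each layer soft-thresholds the covariance spectrum of its input. (ii) This single operation produces both dimensionality reduction and decorrelation, at every layer that learns. (iii) The trained hierarchy has no nonzero operating point for the covariance. It ends at a finite depth set by the data.

\textit{A trained deep network.}---All layers have width $N$, and biases are zero. An RBM with weight matrix $W$ is the distribution
\begin{equation}
p_W(v,h)=\frac{e^{h\cdot Wv}}{4^N Z(W)},\qquad v,h\in\{\pm1\}^N ,
\end{equation}
and $\langle\cdot\rangle_W$ denotes its average. Following Ref.~\cite{Huang}, the input $x^0=v$ is drawn from a teacher RBM whose weights $W^0$ are independent $\mathcal N(0,g/N)$ variables. We allow any $0<g<1$. The training set consists of $M\ge N^2$ independent inputs, and $\hat E$ denotes the average over it.

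Layer $l$ starts from $\varepsilon G^l$, where $G^l$ has independent $\mathcal N(0,1/N)$ entries. It follows the maximum-likelihood learning rule
\begin{equation}\label{rule}
\dot W=\hat E\bigl[\tanh(Wx^{l-1})\,(x^{l-1})^\T\bigr]-\langle hv^\T\rangle_W
\end{equation}
for a time $T$. Its final weights $W^l$ are then frozen. As in Refs.~\cite{HOT,Huang}, the next layer receives the mean activities $x^l=\tanh(W^lx^{l-1})$, and the same training set is used throughout.

Let $E$ denote the average over a fresh input, with all weights fixed. By symmetry $Ex^l=0$. We study the covariance matrix $C^l=E\,x^l(x^l)^\T$, the dimensionality and the covariance strength:
\begin{equation}
D^l=\frac{(\tr C^l)^2}{\tr (C^l)^2},\qquad \Sigma^l=\frac{2}{N(N-1)}\sum_{i<j}(C^l_{ij})^2 .
\end{equation}
We write $\tau=N^{-1}\tr$ and $|A|=\|A\|_F/\sqrt N$. The symbol $\|\cdot\|$ is the operator or Euclidean norm.

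\textit{What each layer computes.}---With $\zeta$ a standard normal variable, define
\begin{equation}
a(q)=\E\,\mathrm{sech}^2(\sqrt q\,\zeta),\qquad \lambda(q)=1+qa(q),\qquad f(q)=1-a(q)\lambda(q).
\end{equation}
The quantity $f=\E\tanh^2(\sqrt q\,\zeta)-qa^2$ is the part of a neuron's variance that is not linear in its pre-activation. Let $\rho$ be a compactly supported law on $[0,\infty)$ with mean at most $3/2$. The equation
\begin{equation}\label{self}
\int\max\Bigl\{(1-f(q))\,c,\ \frac1{\lambda(q)}\Bigr\}\,\rho(dc)=1
\end{equation}
has a unique root $q\ge0$ (appendix~\ref{A}). Evaluating $f$ and $\lambda$ at this root, set
\begin{equation}\label{maps}
\theta=\frac1{(1-f)\lambda},\qquad k(c)=\lambda^2\Bigl(1-\frac\theta c\Bigr)_+,\qquad F(c)=(1-f)^2\,(c-\theta)_++f .
\end{equation}

Let $\rho_0$ be the law of $(1+g)/[(1+g)^2-\kappa]$, where $\kappa$ has the Marchenko-Pastur density $\sqrt{\kappa(4g-\kappa)}/(2\pi g\kappa)$. This will be the spectrum of the data. It has mean one and support $[(1+g)^{-1},c_{\max}]$, with $c_{\max}=(1+g)/(1-g)^2$. Recursively, let $q_l,\lambda_l,f_l,\theta_l,k_l,F_l$ be the quantities associated with $\rho_{l-1}$, and let $\rho_l$ be the image of $\rho_{l-1}$ under $F_l$. Denote its mean by $\mu_l$.

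Take any training time $T=T(\varepsilon)$ with $T/\log(1/\varepsilon)\to\infty$ as $\varepsilon\to0$. We write $X\simeq X'$ if, for every $\eta>0$,
\[
\lim_{\varepsilon\to0}\limsup_{N\to\infty}\mathbb P(|X-X'|>\eta)=0 .
\]

\begin{theorem}\label{main}
Fix $0<g<1$ and a depth $d$. For $1\le l\le d$ there are random orthogonal matrices $U_l$ such that
\begin{equation}\label{law}
W^l\simeq U_l\,k_l(C^{l-1})^{1/2},\qquad C^l\simeq U_l\,F_l(C^{l-1})\,U_l^\T .
\end{equation}
For $0\le l\le d$, the spectral law of $C^l$ converges in the same sense to $\rho_l$, in quadratic Wasserstein distance. Moreover $N\Sigma^l\simeq\Var\rho_l$ and, if $\mu_l>0$,
\[
D^l/N\simeq\mu_l^2/(\mu_l^2+\Var\rho_l).
\]
\end{theorem}

A trained layer thus discards the principal components of its input below $\theta_l$. It passes the others with their variances shifted down and rescaled, and adds an uncorrelated floor $f_l$. Because each $F_l$ is nondecreasing, successive layers retain nested sets of the leading components of the data. The retained fraction is $r_l=\rho_{l-1}((\theta_l,\infty))$. The spectrum $\rho_l$ is an atom at $f_l$ followed by a tail, which resembles the shape reported in Ref.~\cite{Huang}.

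The threshold has a simple origin. On the learned modes, Eq.~(\ref{rule}) is stationary when the covariance of the model is $1-f$ times that of its input. On the other modes the model covariance is $1/\lambda$. Binary neurons force the average of these values to be one, which is Eq.~(\ref{self}). Since $f>0$, this is impossible if all modes are learned. The weakest ones are therefore dropped, although there is no weight decay and the hidden layer is as wide as the visible one. The form of $k$ is reminiscent of probabilistic principal component analysis~\cite{TB}, but here the rank is not imposed.

\textit{Dimensionality reduction and decorrelation.}---Let $d_*$ be the number of layers with $q_l>0$, and put $r_0=1$.

\begin{theorem}\label{depth}
For every $0<g<1$ the following hold.

(i) For $1\le l\le d_*$, the normalized spectrum $c/\mu_l$ under $\rho_l$ dominates $c/\mu_{l-1}$ under $\rho_{l-1}$ in convex order. The limit of $D^l/N$ is strictly smaller than that of $D^{l-1}/N$, and $r_l<r_{l-1}$.

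(ii) For $1\le l\le d_*$, $\ \Var\rho_l\le(1-f_l)^4\Var\rho_{l-1}<\Var\rho_{l-1}$.

(iii) For $l>d_*$, $W^l\simeq0$ and $\rho_l=\delta_0$. There is a universal constant $\kappa_0>0$ such that
\begin{equation}
\kappa_0\,\frac{1+g}{(1-g)^2}\le d_*\le 8\,\frac{1+g}{(1-g)^2}.
\end{equation}
\end{theorem}

The convex order in (i) means that any given fraction of leading components explains at least as large a share of the variance at layer $l$ as at layer $l-1$. The reduction therefore does not depend on measuring dimensionality by $D$. Parts (i) and (ii) have a common cause. Subtracting $\theta_l$ removes variance that is spread evenly over the modes, which concentrates what remains. The slope of $F_l$ is below one, which narrows the spectrum. Here decorrelation refers to the covariance strength $\Sigma$, as in Ref.~\cite{Huang}. The correlation coefficients grow in mean square, because the variance of each neuron falls faster.

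Theorem~\ref{depth} is proved in appendix~\ref{A}. The proof of Theorem~\ref{main} compares Eq.~(\ref{rule}) with an effective matrix flow. Appendix~\ref{B} shows that this nonconcave flow reaches its global maximum and never leaves the paramagnetic phase. Appendices~\ref{C} and~\ref{D} compute the two terms of Eq.~(\ref{rule}) with errors of order one in Frobenius norm, against terms of order $\sqrt N$. This precision prevents errors from creating large eigenvalues in the input to the next layer, and allows the layers to be stacked in appendix~\ref{E}.

\textit{Summary.}---Greedy likelihood training of a wide DBN acts on the covariance spectrum by repeated soft thresholding. This explains dimensionality reduction and decorrelation in the trained network by one mechanism. It also shows that the number of layers that can be learned is proportional to the strongest mode of the data, and grows as $(1-g)^{-2}$ near criticality.

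Our setting differs from the simulations of Ref.~\cite{Huang} in using the exact gradient, zero biases and no weight decay. We have not treated contrastive divergence, nor teachers with $g\ge1$. The theorems also concern training times that do not grow with $N$. On this scale the network learns the covariance of the teacher but not its individual features (appendix~\ref{E}). What happens on longer scales, where higher-order statistics can act, remains open.

\appendix

\section{The spectral recursion}\label{A}

Throughout the appendices, $B$ denotes a positive constant that may change from line to line.

\begin{lemma}\label{scalar}
On $(0,\infty)$ the functions $\lambda$, $q/\lambda$, $f$ and $\nu=f/(1-a)$ are strictly increasing. As $q\to\infty$, $\lambda\to\infty$ and $f,\nu\to1-2/\pi$. Moreover $0<f\le5q^3/3$.
\end{lemma}

\pf Put $s=\sqrt q$ and $t=\tanh(s\zeta)$, so that $\E t^2=1-a$ and $\E\zeta t=sa$. Then $\lambda-1=\E[s\zeta t]$ increases to infinity, while $\lambda/q=1/q+a$ decreases. Next, $f=\min_u\E(t-u\zeta)^2\le\E(s\zeta)^6/9$. Finally $1-\nu=(\E\zeta t)^2/\E t^2$. With $\psi=\partial_s\log|t|=2\zeta/\sinh(2s\zeta)$,
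\[
\tfrac12\,\partial_s\log(1-\nu)=\frac{\E[\zeta t\,\psi]}{\E[\zeta t]}-\frac{\E[t^2\psi]}{\E[t^2]} .
\]
Both $\psi$ and $t/\zeta$ decrease in $|\zeta|$. Chebyshev's association inequality with weight $\zeta t$ shows that the right side is negative. Hence $\nu$ and $f=\nu(1-a)$ increase. Their limits follow from $t\to\mathrm{sgn}\,\zeta$. \eop

The left side of Eq.~(\ref{self}) is thus continuous and strictly decreasing. It is at least one at $q=0$, and its limit is at most $3/\pi<1$. So the root is unique and depends continuously on $\rho$, for weak convergence with bounded supports. It is positive exactly when $\rho((1,\infty))>0$.

At the root, put $y(c)=\max\{(1-f)c,1/\lambda\}$. We will often use
\begin{equation}\label{ids}
\lambda^2-\lambda=(1-f)q,\qquad k=\lambda^2-\frac\lambda y,\qquad \int ck\,d\rho=q,\qquad F=a^2ck+f .
\end{equation}
The third identity follows from the first two, because $(1-f)ck=yk$ and $\int y\,d\rho=1$. The first holds for every $q$.

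\begin{lemma}\label{order}
If $\rho$ is stochastically below $\rho_0$, then $\lambda\le1+g$, and $y(c)$ under $\rho$ is below $\rho_0$ in convex order.
\end{lemma}

\pf Couple $c\le c_0$, with $c_0\sim\rho_0$. If $\lambda>1+g$, then $f>0$ and $y(c)<c_0$ almost surely. This is impossible, as both have mean one. For $t\ge1/\lambda$ we have $(y-t)_+\le(c_0-t)_+$. For $t<1/\lambda$ we have $\E(y-t)_+=1-t\le\E(c_0-t)_+$. These inequalities characterize the convex order. \eop

\textit{Proof of Theorem~\ref{depth}.} Let $[\alpha_l,\beta_l]$ be the support of $\rho_l$. We show by induction, while $q_l>0$, that this is an interval, that $\rho_l$ has no atom except possibly at $\alpha_l$, and that $F_l(c)\le c$ on $[\alpha_{l-1},\beta_{l-1}]$.

Since $\mu_{l-1}\le1$, Eq.~(\ref{self}) forces $\alpha_{l-1}<\theta_l<\beta_{l-1}$. Indeed, its left side would otherwise equal $(1-f_l)\mu_{l-1}$ or $1/\lambda_l$, and both are below one. This gives the claims about the support and atoms. By Eq.~(\ref{ids}), $\alpha_l=f_l$ and $\mu_l=1-a(q_l)$. We next claim that
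\begin{equation}\label{floor}
f_l\le\alpha_{l-1},\qquad \frac{f_l}{\mu_l}=\nu(q_l)\le\frac{\alpha_{l-1}}{\mu_{l-1}} .
\end{equation}
For $l=1$ this holds because $1-2/\pi<1/2<\alpha_0$. For $l\ge2$, the inequality $F_{l-1}(c)\le c$ gives $q_l\le q_{l-1}$ by Eq.~(\ref{self}), and Lemma~\ref{scalar} applies. The first inequality in Eq.~(\ref{floor}) and $\theta_l>\alpha_{l-1}$ give $F_l(c)\le c$. This closes the induction. In particular, every $\rho_l$ is stochastically below $\rho_0$.

(i) The function $u(c)=F_l(c)/\mu_l-c/\mu_{l-1}$ is convex and has mean zero under $\rho_{l-1}$. By Eq.~(\ref{floor}) it is nonpositive at $\alpha_{l-1}$, and it strictly decreases up to $\theta_l$. So it changes sign once, from negative to positive, at some point $c_\times$. For convex differentiable $\psi$,
\[
\int\bigl[\psi(F_l/\mu_l)-\psi(c/\mu_{l-1})\bigr]d\rho_{l-1}\ge\int\bigl[\psi'(c/\mu_{l-1})-\psi'(c_\times/\mu_{l-1})\bigr]u\,d\rho_{l-1}\ge0 .
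\]
The last inequality is strict for $\psi(c)=c^2$. Finally, $\rho_{l-1}$ gives mass $r_{l-1}$ to $(\alpha_{l-1},\infty)$ and positive mass to $(\alpha_{l-1},\theta_l)$, so $r_l<r_{l-1}$.

(ii) The map $F_l$ has Lipschitz constant $(1-f_l)^2<1$.

(iii) If $q_l=0$, then $\beta_{l-1}\le1=\theta_l$ and $f_l=0$. Thus $k_l$ and $F_l$ vanish on the support of $\rho_{l-1}$, and the same holds at all later layers. The claim $W^l\simeq0$ follows from Theorem~\ref{main}.

For $l\le d_*$, Lemma~\ref{order} gives $1/2<\theta_l<\pi/2$, so $\theta_l-f_l>1/8$. The iterates $c_l=F_l(c_{l-1})$ therefore satisfy $c_l\le\max\{1/2,c_0-l/8\}$. Since $q_{l+1}>0$ requires $\beta_l>1$, we obtain $d_*\le8c_{\max}$.

Always $d_*\ge1$, which proves the lower bound for $g<1/2$. For $g\ge1/2$, the event $c_0>t$ implies $4g-\kappa<2/t$, so it has probability at most $Bt^{-3/2}$ with $B$ universal. Hence
\[
q_l=\lambda_l^2\,\E(c_{l-1}-\theta_l)_+\le4\,\E(c_0-l/8)_+\le Bl^{-1/2}.
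\]
By Lemma~\ref{scalar}, $\sum_lf_l\le B$ and $\prod_l(1-f_l)^2\ge1/B$. Iterating $\beta_l\ge(1-f_l)^2\beta_{l-1}-\pi/2$ gives $1\ge\beta_{d_*}\ge c_{\max}/B-\pi d_*/2$. \eop

\section{Global convergence of the effective flow}\label{B}

This appendix is deterministic. For a square matrix $W$, put $K=W^\T W$ and
\begin{equation}\label{phi}
\varphi(W)=\min_{z>\|W\|}\Bigl\{z-1-\tfrac12\tau\log(z^2-K)\Bigr\}.
\end{equation}
Let $\Lambda=\Lambda(W)$ be the minimizer, $H=(\Lambda^2-K)^{-1}$ and $Y=\Lambda H$. Then
\[
\tau Y=1,\qquad\tau(KH)=\Lambda-1,\qquad1\le\Lambda\le1+\|W\|.
\]
The function $\varphi$ is smooth. It is convex, since the expression in braces is jointly convex in $(z,W)$: its last term is $-\frac1{2N}\log\det\bigl(\begin{smallmatrix}z&-W^\T\\-W&z\end{smallmatrix}\bigr)$. Its gradient for the inner product $\tau(A^\T A')$ is $WH$.

Let $\chi(q)=\E\log\cosh(\sqrt q\,\zeta)$, so that $\chi'=a/2$. Given $C\ge0$, put $q=\tau(KC)$ and define the effective likelihood
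\begin{equation}\label{lik}
L_C(W)=\chi(q)-\varphi(W)=\chi(q)-\Lambda+1+\tfrac12\log\Lambda-\tfrac12\tau\log Y .
\end{equation}
Its gradient flow is
\begin{equation}\label{flow}
\dot W=W\bigl(a(q)\,C-H\bigr).
\end{equation}

Fix $b=(3+g)/4<1$. We call $W$ \emph{paramagnetic}, with constant $B$, if
\begin{gather}
\Lambda\le B,\qquad\Lambda-\|W\|\ge1/B,\label{gap}\\
\varphi((1+r)W)+\varphi((1-r)W)-2\varphi(W)\le br^2\qquad(0\le r\le1).\label{para}
\end{gather}

\begin{lemma}\label{crit}
Let $W_n$ satisfy Eq.~(\ref{gap}). Suppose that $\Lambda_n$ has a limit at most $1+g$, and that the spectral law of $Y_n$ converges to a law below $\rho_0$ in convex order. Then Eq.~(\ref{para}) holds for large $n$.
\end{lemma}

\pf The function $\Delta_n(s)=\varphi(sW_n)-\varphi(W_n)-(s-1)(\Lambda_n-1)$ has a double zero at $s=1$. Taking $z=s(\Lambda_n+\delta)$ in Eq.~(\ref{phi}), with $\delta\ge0$, gives
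\[
\Delta_n(s)\le s-1-\log s+s\delta-\tfrac12\tau\log\bigl[1+(2\delta+\delta^2/\Lambda_n)Y_n\bigr].
\]
For $s\ge1$, the choice $\delta=0$ gives $\Delta_n(s)\le(s-1)^2/2$.

For $0<s<1$, take $\delta=(1-s)(1/s-g)$. By hypothesis, the limit of the right side is at most its value for $\Lambda=1+g$ and $Y\sim\rho_0$. That value is $g(1-s)^2/2$. This follows by integrating the Marchenko-Pastur identity $\E[z/(z^2-\kappa)]=s$, valid at $z=1/s+gs$.

For $s\le1$ we have $\Lambda(sW_n)\ge\max\{1,s\Lambda_n\}$, so Eq.~(\ref{gap}) holds for $sW_n$ with a uniform constant. By the implicit function theorem, $\Delta_n'''$ is bounded on $[0,1]$. The functions $\Delta_n(s)/(1-s)^2$ are thus equicontinuous there, and are eventually at most $(1+g)/4$. Now add the bounds for $\Delta_n(1+r)$ and $\Delta_n(1-r)$. \eop

Suppose $\tau C\le3/2$. Stars will denote the quantities of appendix~\ref{A} for the spectral law of $C$, with $K_*=k(C)$ and $Y_*=y(C)$. By Eq.~(\ref{ids}), a matrix with $K=K_*$ has $\Lambda=\lambda_*$, $Y=Y_*$ and $q=q_*$. Its effective likelihood is
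\[
L_*(C)=V(q_*)-\tfrac12\tau\log Y_*,\qquad V=\chi-\lambda+1+\tfrac12\log\lambda .
\]
This value is continuous in the spectral law of $C$. Differentiating $\lambda^2-\lambda=(1-f)q$ gives
\begin{equation}\label{Vp}
V'(q)=\frac{qf'(q)}{2\lambda(q)} .
\end{equation}

\begin{lemma}\label{max}
We have $L_C(W)\le L_*(C)$. Along sequences with $\|C\|$ and $\Lambda$ bounded, $L_*(C)-L_C(W)\to0$ implies $\Lambda-\lambda_*\to0$, $|Y^{-1}-Y_*^{-1}|\to0$ and $|K-K_*|\to0$.
\end{lemma}

\pf Put $X=Y_*^{1/2}Y^{-1}Y_*^{1/2}$ and
\[
\Phi(q,\Lambda)=\chi(q)-\Lambda+1+\tfrac12\log[\Lambda^2-(1-f_*)q].
\]
Equation~(\ref{lik}) can be rewritten as
\[
L_*-L_C=\bigl[\Phi(q_*,\lambda_*)-\Phi(q,\Lambda)\bigr]+\tfrac12\log\frac{\Lambda^2-(1-f_*)q}{\Lambda\,\tau X}+\tfrac12\bigl[\log\tau X-\tau\log X\bigr].
\]
The third term is nonnegative by Jensen's inequality. The second is nonnegative because $(1-f_*)q\le\tau(KY_*)=\Lambda^2-\Lambda\tau X$.

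For fixed $q$, $\Phi$ is maximal at the root $\tilde\lambda\ge1$ of $\tilde\lambda^2-\tilde\lambda=(1-f_*)q$. The derivative of this maximum in $q$ is $(\lambda(q)-\tilde\lambda)/(2q)$, which has the sign of $f_*-f(q)$. So $(q_*,\lambda_*)$ is the unique maximizer of $\Phi$, and the first term is nonnegative too.

If the sum tends to zero, compactness gives $q-q_*\to0$ and $\Lambda-\lambda_*\to0$. The other two terms then give $\tau X\to1$ and $\tau(X-1-\log X)\to0$. Since $X$ is bounded, $|X-1|\to0$. The claims follow from $Y_*\ge1/\lambda_*$ and $K=\Lambda^2-\Lambda Y^{-1}$. \eop

\begin{proposition}\label{dyn}
Let $\rho$ be stochastically below $\rho_0$ and have no atom in $[\theta,\infty)$. Let $C_n\ge0$ have $\|C_n\|\le B_0$ and spectral laws converging to $\rho$. Let $W_n$ solve Eq.~(\ref{flow}) from $\varepsilon_nG_n$, where $\varepsilon_n\to0$ and
\begin{equation}\label{init}
\|G_n\|\le3,\qquad\tau\log_+\bigl[(G_n^\T G_n)^{-1}\bigr]\le2 .
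\end{equation}
For large $n$, $W_n(t)$ is paramagnetic for all $t\ge0$, with a constant depending only on $B_0$. If $T_n/\log(1/\varepsilon_n)\to\infty$, then $|K_n(T_n)-k(C_n)|\to0$, with $k$ defined by $\rho$.
\end{proposition}

\pf We drop the index $n$ and write $t_\varepsilon=\log(1/\varepsilon)$ and $L(t)=L_C(W(t))$. Constants depend only on $B_0$. By Eq.~(\ref{flow}), $W(t)$ stays invertible.

\textit{Step 1: uniform bounds.} We have $\dot L=|\dot W|^2$ and $L(0)\ge-1$. Also $q\le3\Lambda^2/2$, $\chi(q)\le\sqrt{2q/\pi}$ and $\varphi\ge\Lambda-1-\log\Lambda$. Hence
\[
L\le(\sqrt{3/\pi}-1)\Lambda+1+\log\Lambda .
\]
So $\Lambda$, $\|W\|$ and $\int_0^\infty|\dot W|^2dt$ are bounded.

Since $\chi$ is concave and $\varphi$ is convex, the Hessian of $L_C$ is at most $B_0$. Thus $\frac d{dt}|\dot W|^2\le2B_0\dot L$, which bounds $|\dot W|$ and therefore $|WH|$.

Differentiating $\Lambda\tau H=1$ gives
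\[
\frac{\dot\Lambda}\Lambda=\frac{2\tau[KH^2(aC-H)]}{\Lambda^{-1}+2|WH|^2}\ge-(1-1/B)\|H\| .
\]
For almost every $t$, $\frac d{dt}\log\|W\|\le B_0-\|H\|$. So $\|W\|/\Lambda$ decreases whenever $\|H\|=(\Lambda^2-\|W\|^2)^{-1}$ exceeds a constant. This proves Eq.~(\ref{gap}) for all $t$.

\textit{Step 2: a convergence rate independent of the dimension.} Choose coordinates with $C=\mathrm{diag}(c_1\ge\dots\ge c_N)$. For a cutoff $c$, put $C_c=C\,\mathbf 1(C\ge c)$. In this step stars refer to $C_c$. Write $K_*=\mathrm{diag}(k_1\ge\dots\ge k_N)$ and $k_{N+1}=0$. Let $K_{[j]}$ be the leading $j\times j$ block of $K$. As in the theory of the QR flow~\cite{DNT}, we follow principal minors:
\[
\Psi=\frac1N\sum_j(k_j-k_{j+1})\log\det K_{[j]} .
\]
From $\dot K=a(KC+CK)-2KH$ we get
\[
\frac d{dt}\log\det K_{[j]}=2a\sum_{i\le j}c_i-2\tr(Q_jH),
\]
where $Q_j$ projects onto the span of the first $j$ columns of $K^{1/2}$. These projections are nested, so $\tilde K=\sum_j(k_j-k_{j+1})Q_j$ equals $\lambda_*^2-\lambda_*\tilde Y^{-1}$ for an orthogonal conjugate $\tilde Y$ of $Y_*$. Since $\tau(K_*C)=q_*$,
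\[
\tfrac12\Lambda\dot\Psi=a\Lambda q_*-\lambda_*^2+\lambda_*\tau(\tilde Y^{-1}Y)\ge q_*(a\Lambda-1+f_*)+\lambda_*(\tau\log Y-\tau\log Y_*).
\]
Here we used $x\ge1+\log x$ on the eigenvalues of $\tilde Y^{-1}Y$.

Next, $\lambda(q)-\Lambda=\tau(W^\T\dot W)=O(|\dot W|)$. So we may replace $a\Lambda$ by $1-f(q)$, and $\tau\log Y$ by $2V(q)-2L$, at a cost $B|\dot W|$. By Eq.~(\ref{Vp}),
\[
\tfrac12\Lambda\dot\Psi\ge2\lambda_*\bigl[L_*(C_c)-L\bigr]+\lambda_*\int_{q_*}^qf'(p)\Bigl[\frac p{\lambda(p)}-\frac{q_*}{\lambda_*}\Bigr]dp-B|\dot W| .
\]
The integral is nonnegative by Lemma~\ref{scalar}. We integrate over $[s,s+u]$, using that $L$ increases, $\Psi\le B$ and $\int_s^{s+u}|\dot W|\le B\sqrt u$. The result is
\begin{equation}\label{rate}
L_*(C_c)-L(s+u)\le B\Bigl[\frac{1+J_c(s)}u+\frac1{\sqrt u}\Bigr],\qquad J_c(s)=\max_{j:\,c_j\ge c}\frac{(-\log\det K_{[j]}(s))_+}N .
\end{equation}
An empty maximum is zero. Interlacing and Eq.~(\ref{init}) give $J_0(0)\le2t_\varepsilon+2$. Taking $c=s=0$ and applying Lemma~\ref{max} proves the last claim of the proposition.

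\textit{Step 3: the path stays paramagnetic.} We show that modes are learned in decreasing order, as in linear networks~\cite{Saxe}, so that the path stays near the maximizers for the matrices $C_c$. It suffices to verify Eq.~(\ref{para}) along a subsequence of any sequence of times $t=t_n$. If $t\le t_\varepsilon/(2B_0+2)$, then $\|W\|\le3\sqrt\varepsilon$ and Lemma~\ref{crit} applies. So assume $t\ge t_\varepsilon/B$.

Put $A(s)=\int_0^sa(q)\,du$ and $I(s)=\int_0^s\Lambda^{-2}du$. Both integrands lie in $[1/B,1]$. Define
\[
c(s)=\min_{0<u\le s}\frac{t_\varepsilon+I(u)}{A(u)},\qquad c_+=c(t-\sqrt t),\qquad c_-=c(t)-\frac1{\sqrt t}.
\]
On $[t-\sqrt t,t]$ the fraction is bounded and has derivative $O(1/t)$. Hence $c_\pm$ are bounded and $c_+-c_-\to0$.

Because $H=\Lambda^{-2}(1+HK)$, Eq.~(\ref{flow}) and its inverse read
\begin{align}
\dot W&=W(aC-\Lambda^{-2})-\Lambda^{-2}(WHW^\T)\,W,\label{fw}\\
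\tfrac d{dt}W^{-1}&=-(aC-\Lambda^{-2})W^{-1}+\Lambda^{-2}HW^\T .\label{bw}
\end{align}
By Eq.~(\ref{fw}), $W(t)$ is a contraction times $W(0)e^{A(t)C-I(t)}$. Therefore $\|W(t)\mathbf 1(C<c_-)\|\le3e^{-A(t)/\sqrt t}\to0$, and
\begin{equation}\label{up}
L_{C_{c_-}}(W(t))=L(t)+o(1).
\end{equation}

Let $s\le t-\sqrt t$ attain the minimum defining $c_+$. Then $A(s)c_+-I(s)=t_\varepsilon\ge A(u)c_+-I(u)$ for $u\le s$. Solve Eq.~(\ref{bw}) by variation of constants, on the first $j$ rows with $c_j\ge c_+$. At time $s$ these rows equal a contraction times $G^{-1}$, plus a matrix of norm at most $Bt$. By Eq.~(\ref{init}),
\[
-\log\det K_{[j]}\le\log\det(K^{-1})_{[j]}\le BN\log(2+t).
\]
Equation~(\ref{rate}) with $u=t-s\ge\sqrt t$ now gives
\begin{equation}\label{low}
L(t)\ge L_*(C_{c_+})-o(1).
\end{equation}

Pass to a subsequence with $c_\pm\to c_\infty$. If $c_\infty<\theta$, the cutoffs eventually change only eigenvalues below the threshold, and do not affect $L_*$. Otherwise $c_\infty$ is not an atom of $\rho$, so $C_{c_+}$ and $C_{c_-}$ have the same limiting spectral law. In both cases $L_*(C_{c_+})-L_*(C_{c_-})\to0$.

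By Eqs.~(\ref{up}) and~(\ref{low}), Lemma~\ref{max} applies to $W(t)$ and $C_{c_-}$. Every limiting spectral law of $C_{c_-}$ is stochastically below $\rho_0$. Lemmas~\ref{order} and~\ref{crit} then give Eq.~(\ref{para}). \eop

\section{Covariance of a machine with random singular vectors}\label{C}

For a square matrix $S$, put
\[
\Theta(S)=\begin{pmatrix}\Lambda&-S^\T\\-S&\Lambda\end{pmatrix}^{-1},\qquad\Lambda=\Lambda(S).
\]
Its upper left block is $Y$ and its lower left block is $SH$. The agreement of Ising and spherical free energies at high temperature goes back to Ref.~\cite{MPR}, and was proved by a second-moment method in Ref.~\cite{BS}. Resolvent formulas for the covariance of the Sherrington-Kirkpatrick model are proved in Refs.~\cite{EG,BSXY}. We need the following version.

\begin{proposition}\label{gibbs}
Let $S$ be deterministic and paramagnetic. Let $O,O'$ be independent Haar orthogonal matrices and $W=O'SO^\T$. Put $y=O^\T v$ and $\sigma=(y,O'^\T h)$. For large $N$,
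\begin{equation}\label{cov}
\E\,\|\langle\sigma\sigma^\T\rangle_W-\Theta(S)\|_F\le B .
\end{equation}
The event $\mathcal E=\{Z\ge\E Z/2\}$ has probability at least $1-B/N$. For every $p\ge1$ and every deterministic symmetric $A$ with $\|A\|\le1$,
\begin{equation}\label{quad}
\E\,\mathbf 1_{\mathcal E}\bigl\langle|y\cdot Ay-\tr AY|^p+|y\cdot Ay'|^p\bigr\rangle_W\le B_pN^{p/2},
\end{equation}
where $y'$ is an independent replica. The constants depend only on $g$, $p$ and the constant in Eq.~(\ref{gap}).
\end{proposition}

\pf \textit{Step 1: a Gaussian representation.} Fix two configurations with overlaps $r=(v\cdot v',h\cdot h')/N$. Write
\[
O^\T(v\pm v')=\sqrt{2(1\pm r_1)}\;v_\pm,\qquad O'^\T(h\pm h')=\sqrt{2(1\pm r_2)}\;h_\pm .
\]
We may take $(v_+,v_-)$ and $(h_+,h_-)$ to be independent, uniformly random orthogonal pairs of vectors of length $\sqrt N$. The product of the two Boltzmann factors is
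\[
\exp\sum_\pm s_\pm\,h_\pm\cdot Sv_\pm,\qquad s_\pm=\sqrt{(1\pm r_1)(1\pm r_2)} .
\]
Let $J$ be its expectation, and let $\E_r$ be the expectation tilted by it.

Let $\gamma$ be the centered Gaussian law on $\mathbb R^{4N}$ under which $(v_+,h_+)$ and $(v_-,h_-)$ are independent, with covariances $\Theta(s_\pm S)$. Let $\Gamma\in\mathbb R^6$ list the entries of the Gram matrices of $(v_+,v_-)$ and $(h_+,h_-)$, minus those of $N$ times the identity, divided by $\sqrt N$. It has mean zero under $\gamma$. Let $p_\gamma$ be its density, and $p_0$ its density under the standard Gaussian law. Comparing the two Gaussian densities on $\{\Gamma=0\}$ shows that $\E_r$ is $\gamma$ conditioned on $\Gamma=0$, and that
\begin{equation}\label{J}
J=e^{N\varphi(s_+S)+N\varphi(s_-S)}\,p_\gamma(0)/p_0(0).
\end{equation}

Consider any centered Gaussian law with covariance at least $1/B$. After whitening, the quadratic form $\xi\cdot\Gamma$ has at least $N$ eigenvalues of modulus at least $\|\xi\|/(B\sqrt N)$. Its characteristic function is thus bounded by $(1+\|\xi\|^2/(BN))^{-N/4}$. Fourier inversion bounds the density of $\Gamma$ by a constant. If the covariance is also at most $B$ and $\Gamma$ is centered, the central limit theorem and dominated convergence bound the density at zero from below.

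The lower bound on the covariance holds for $\gamma$ for all $r$. The upper bound holds for $\|r\|\le\eta$, with $\eta>0$ small, because by Eq.~(\ref{gap}) $\Theta(sS)$ is bounded and Lipschitz in operator norm near $s=1$. The same argument with one replica gives $\E Z\ge e^{N\varphi(S)}/B$.

Tilting $\gamma$ by a small quadratic form leaves it Gaussian, with covariance bounded below. Therefore, for $\|r\|\le\eta$ and any quadratic form $Q$ whose matrix has sufficiently small Frobenius norm,
\begin{equation}\label{tilt}
\E_r\,e^{Q-\E_\gamma Q}\le B\,\E_\gamma e^{Q-\E_\gamma Q}\le B .
\end{equation}
The one-replica version of this bound and Jensen's inequality show that the second moment $\Theta_{\rm s}=\E[Z\langle\sigma\sigma^\T\rangle_W]/\E Z$ of the spherical model satisfies
\begin{equation}\label{sph}
\|\Theta_{\rm s}-\Theta(S)\|_F\le B .
\end{equation}

\textit{Step 2: the second moment.} Put $j=J/(\E Z)^2$ and $\hat r=\sqrt Nr$. We have $s_\pm\le1\pm(r_1+r_2)/2$, and $\varphi(sS)$ is nondecreasing for $s\ge0$. Equations~(\ref{para}) and~(\ref{J}) give
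\begin{equation}\label{jb}
j\le B\,e^{b\|\hat r\|^2/2}.
\end{equation}
Let $\E_{\rm c}$ and $\E_{\rm s}$ average over the overlaps of uniform points of the cube and of the sphere, respectively. Under both, the components of $\hat r$ are independent and satisfy $\E e^{t\hat r_i}\le e^{t^2/2}$. Expanding the squares gives
\begin{align}
\Var(Z/\E Z)&=(\E_{\rm c}-\E_{\rm s})\,j,\label{v1}\\
\E\bigl\|(Z/\E Z)\langle\sigma\sigma^\T\rangle_W-\Theta_{\rm s}\bigr\|_F^2&=N(\E_{\rm c}-\E_{\rm s})\bigl[(\hat r_1+\hat r_2)^2j\bigr].\label{v2}
\end{align}
We claim that both differences of expectations are $O(1/N)$.

Insert a smooth cutoff in $r$, equal to one for $\|r\|\le1/4$ and zero for $\|r\|\ge1/2$. Since $b<1$, Eq.~(\ref{jb}) makes the resulting error exponentially small.

The function $J$ is entire in $s_\pm$, satisfies $|J(s)|\le J(\mathrm{Re}\,s)$, and has a $BN$-Lipschitz logarithm on real arguments. An imaginary displacement of $r$ of size $N^{-1/2}$ changes $\mathrm{Re}\,s_\pm$ by $O(1/N)$. Cauchy's estimates therefore bound the first four $\hat r$-derivatives of both cut-off integrands by $Be^{b'\|\hat r\|^2/2}$, for some $b'<1$.

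For the cube, replace the $N$ signs in each overlap by standard normal variables, one at a time. Three moments agree, and all intermediate sums obey the same sub-Gaussian bound, so the total error is $O(1/N)$. For the sphere, the density of $\hat r_i$ is proportional to $(1-\hat r_i^2/N)^{(N-3)/2}$. Its ratio to the standard normal density differs from one by at most $B(1+\hat r_i^4)/N$. Both expectations are thus within $O(1/N)$ of the same Gaussian integral, which proves the claim.

\textit{Step 3: conclusion.} Equation~(\ref{v1}) gives $\mathbb P(\mathcal E^c)\le B/N$. On $\mathcal E$, use Eqs.~(\ref{v1}) and~(\ref{v2}) together with $\|\Theta_{\rm s}\|_F\le B\sqrt N$. On $\mathcal E^c$, use $\|\sigma\sigma^\T\|_F=2N$. With Eq.~(\ref{sph}) this proves Eq.~(\ref{cov}).

For a nonnegative two-replica observable $X$, we have $\E\mathbf 1_{\mathcal E}\langle X\rangle_W\le4\E_{\rm c}[j\,\E_rX]$. Both $y\cdot Ay$ and $y\cdot Ay'$ are quadratic forms of bounded norm in $v_\pm$. For $\|r\|\le\eta$, their means under $\gamma$ are $\tr AY+O(N\|r\|)$ and $O(N\|r\|)$. Equation~(\ref{tilt}) bounds the $\E_r$-expectation of the observable in Eq.~(\ref{quad}) by $B_pN^{p/2}(1+\|\hat r\|)^p$. For $\|r\|>\eta$ the same bound is trivial. Integrating against Eq.~(\ref{jb}) proves Eq.~(\ref{quad}). \eop

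\section{Propagation of the statistics across one layer}\label{D}

Let $y$ be a random vector whose law depends on some disorder, and let $y'$ be an independent replica given the disorder. As before, $E$ averages at fixed disorder. In this appendix $\E$ is the total expectation, restricted to a fixed event of the disorder. We write $X=O_*(\alpha)$ if $\E\|X\|^p\le B_p\alpha^p$ for every $p\ge1$.

We call $y$ \emph{regular with covariance} $\Omega$, a deterministic positive matrix of bounded norm, if
\begin{equation}\label{reg}
\E\|Eyy^\T-\Omega\|_F\le B,\qquad y\cdot Ay=\tr A\Omega+O_*(\sqrt N),\qquad y\cdot Ay'=O_*(\sqrt N),
\end{equation}
uniformly over deterministic symmetric $A$ with $\|A\|\le1$. The next result uses the near-linearity of random projections~\cite{HL} and the familiar splitting of an activation into a linear part and a residual~\cite{PW,Schroder}.

\begin{proposition}\label{layer}
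Let $y$ be regular with covariance $\Omega$. Let $S$ be deterministic, with $\|S\|\le B$ and $q=\tau(S\Omega S^\T)\ge1/B$. Add an independent Haar matrix $O$ to the disorder, and put $y_+=O^\T\tanh(OSy)$. Then
\begin{equation}\label{pos}
\E\|Ey_+y^\T-a(q)S\Omega\|_F\le B,
\end{equation}
and $y_+$ is regular with covariance $\Omega_+=a(q)^2S\Omega S^\T+f(q)$. The constants are uniform in such $S$.
\end{proposition}

\pf Rescale $Sy$ to a vector $w$ of length $\sqrt{Nq}$, arbitrarily if $Sy=0$. Equation~(\ref{reg}) gives $w-Sy=O_*(1)$ and $r:=w\cdot w'/(Nq)=O_*(N^{-1/2})$. Put $u=Ow$ and $u'=Ow'$.

A uniformly rotated pair of vectors with Gram matrix $\Gamma$ can be realized as $\Xi(\Xi^\T\Xi)^{-1/2}\Gamma^{1/2}$, where $\Xi$ is a standard Gaussian matrix with two columns. Consequently
\begin{equation}\label{couple}
(u,u')=\sqrt q\,(z,z')+O_*(1),
\end{equation}
where $z,z'$ are independent standard normal vectors. For a single coordinate of $u$ the error is $O_*(N^{-1/2})$.

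Let $a_N=\E_O[u_1\tanh u_1]/q$, $\ \xi=\tanh u-a_Nu$ and $f_N=\E_O\xi_1^2$. Then $a_N-a$ and $f_N-f$ are $O(N^{-1/2})$, and
\begin{equation}\label{split}
y_+=aSy+O^\T\xi+\delta,\qquad\delta=O_*(1).
\end{equation}

Suppose that a function $\psi$ on the sphere has no spherical harmonics of degree below $m$. Then
\begin{equation}\label{harm}
|\E_O\,\psi(u)\psi(u')|\le B_m\,(|r|+N^{-1/2})^m\,\E_O\psi(u)^2 .
\end{equation}
Indeed, the component of degree $n$ contributes its squared norm times the normalized Gegenbauer polynomial $P_n(r)$. Laplace's formula~\cite{AH} states that $P_n(r)=\E(r+i\sqrt{1-r^2}\,\omega)^n$, where $\omega$ is a coordinate of a uniform point on the unit sphere of $\mathbb R^{N-1}$. The number in parentheses has modulus at most $\min\{1,|r|+|\omega|\}$.

By parity and the choice of $a_N$, $\xi_1$ has degree at least three, and $\xi_1^2-f_N$ has degree at least two. By parity in each coordinate, the part of $\xi_1\xi_2$ of degree below four is a multiple of $u_1u_2$. Its coefficient is $O(N^{-1/2})$, since it vanishes for independent Gaussians. Equation~(\ref{harm}) now gives
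\begin{align*}
\E\|E\xi y^\T\|_F^2&=N\,\E[(y\cdot y')\,\xi_1\xi_1']\le B,\\
\E\|E\xi\xi^\T-f_N\|_F^2&=N\,\E[(\xi_1^2-f_N)(\xi_1'^2-f_N)]+N(N-1)\,\E[\xi_1\xi_2\xi_1'\xi_2']\le B .
\end{align*}
For any random vectors $\delta$ and $x$,
\begin{equation}\label{bessel}
\|E\,\delta x^\T\|_F^2\le\|Exx^\T\|\;E\|\delta\|^2 .
\end{equation}
Inserting these three bounds into Eq.~(\ref{split}) proves Eq.~(\ref{pos}) and the first condition in Eq.~(\ref{reg}) for $y_+$.

It remains to check the quadratic forms. By Eq.~(\ref{couple}), $\|\xi\|^2=Nf+O_*(\sqrt N)$, while $\xi\cdot\xi'$, $\xi\cdot u$ and $\xi\cdot u'$ are $O_*(\sqrt N)$. The same holds with the replicas exchanged. The event $|r|>1/2$ has probability smaller than any power of $N$. So the projections of $\xi,\xi'$ on the span of $u,u'$ are $O_*(1)$.

Given $y,y',u,u'$, the matrix $O^\T$ maps the remaining components to a uniformly rotated pair in the orthogonal complement of $w,w'$. Its Gram matrix is $Nf$ times the identity, up to $O_*(\sqrt N)$. Realizing this pair by a Gaussian matrix as above gives
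\[
(y_+,y_+')=a\,(Sy,Sy')+\sqrt f\,(\tilde z,\tilde z')+O_*(1),
\]
where $\tilde z,\tilde z'$ are standard normal vectors independent of each other and of $y,y'$. The last two conditions in Eq.~(\ref{reg}) follow. \eop

\section{Proof of Theorem~\ref{main}}\label{E}

\textit{The reference network.} By orthogonal invariance we may write
\[
W^0=O_{-1}S_0O_0^\T,\qquad G^l=O_l\tilde G_lO_{l-1}^\T .
\]
Here the $O_l$ are Haar matrices, $S_0$ is distributed as $W^0$, each $\tilde G_l$ is distributed as $G^l$, and all are independent.

Put $\Omega_0=Y(S_0)$. Recursively, let $S_l(t)$ solve Eq.~(\ref{flow}) with $C=\Omega_{l-1}$, starting from $\varepsilon\tilde G_l$. At time $T$ set
\[
\Omega_l=a(q)^2S_l\Omega_{l-1}S_l^\T+f(q),\qquad q=\tau(S_l\Omega_{l-1}S_l^\T).
\]
These matrices do not depend on the Haar matrices or on the training set.

We use standard facts about square Gaussian matrices~\cite{BaiS}. The spectral law of $S_0^\T S_0$ converges to the Marchenko-Pastur law and $\|S_0\|\to2\sqrt g<1+g$. Hence $\Lambda(S_0)\to1+g$, the spectral law of $\Omega_0$ converges to $\rho_0$, and Lemma~\ref{crit} shows that $S_0$ is paramagnetic with probability tending to one. Also $\|\tilde G_l\|\to2$, $\tau(\tilde G_l^\T\tilde G_l)\to1$ and $\tau\log(\tilde G_l^\T\tilde G_l)\to-1$, which imply Eq.~(\ref{init}) with probability tending to one. We condition on $S_0,\tilde G_1,\dots,\tilde G_d$ in an event of probability $1-o(1)$ on which these statements hold uniformly.

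By appendix~\ref{A}, each $\rho_{l-1}$ satisfies the hypotheses of Proposition~\ref{dyn}. Apply that proposition inductively in $l$, along arbitrary sequences $\varepsilon\to0$, $N\to\infty$. It shows that $\|\Omega_l\|$ is bounded independently of $\varepsilon$, and that all $S_l(t)$ are paramagnetic for small $\varepsilon$ and large $N$. It also gives $|S_l(T)^\T S_l(T)-k_l(\Omega_{l-1})|\to0$, and hence $q\to q_l$. Recall the inequality $|A^{1/2}-A'^{1/2}|^2\le|A-A'|$ for positive matrices. If $V_l$ is the orthogonal polar factor of $S_l(T)$, then Eq.~(\ref{ids}) gives
\begin{equation}\label{ref}
|S_l(T)-V_lk_l(\Omega_{l-1})^{1/2}|\to0,\qquad|\Omega_l-V_lF_l(\Omega_{l-1})V_l^\T|\to0 .
\end{equation}
Thus the spectral law of $\Omega_l$ converges to $\rho_l$, which continues the induction.

Now fix a small $\varepsilon$, and allow constants to depend on $\varepsilon$, $T$ and $d$. Define
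\[
\bar W^l(t)=O_lS_l(t)O_{l-1}^\T,\qquad\bar C^l=O_l\Omega_lO_l^\T,\qquad\bar x^0=x^0,\qquad\bar x^l=\tanh(\bar W^l(T)\bar x^{l-1}).
\]
Then $\bar W^l$ solves Eq.~(\ref{flow}) with $C=\bar C^{l-1}$, from the true initial condition.

The factor $aC-H$ in Eq.~(\ref{flow}) is bounded. So $\Omega_{l-1}\ge1/B$ implies $q\ge1/B$ on $[0,T]$, and then $\Omega_l\ge f(q)\ge1/B$. This induction starts from $\Omega_0\ge1/\Lambda(S_0)$. Restrict to the teacher's event $\mathcal E$ of Proposition~\ref{gibbs}. That proposition shows that $O_0^\T\bar x^0$ is regular with covariance $\Omega_0$. By Proposition~\ref{layer}, every $O_l^\T\bar x^l$ is regular with covariance $\Omega_l$.

\textit{The trained network.} Write $O_P(1)$ for a quantity bounded in probability as $N\to\infty$. We prove by induction that
\begin{equation}\label{ind}
\hat E\|x^l-\bar x^l\|^2+E\|x^l-\bar x^l\|^2=O_P(1).
\end{equation}
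This is trivial for $l=0$. Assume it for $l-1$, and abbreviate $x=x^{l-1}$, $\bar x=\bar x^{l-1}$, $\bar W=\bar W^l(t)$ and $\bar h=\tanh(\bar W\bar x)$.

The reference network is independent of the training set given the teacher. Hence $\hat E-E$, applied to any of $\bar x\bar x^\T$, $\bar h\bar x^\T$ or $\bar h\bar h^\T$, has expected squared Frobenius norm at most $N^2/M\le1$. Together with regularity and Eq.~(\ref{ind}), this shows that
\[
R=\|\hat Exx^\T\|+\|Exx^\T\|=O_P(1).
\]

Let $\Delta(t)=W(t)-\bar W(t)$. The term $\langle hv^\T\rangle_W$ in Eq.~(\ref{rule}) is the gradient of the convex function $\log Z$, so it cannot increase $\|\Delta\|_F$. The other term is $R$-Lipschitz in Frobenius norm. Consequently, for almost every $t$,
\[
\frac d{dt}\|\Delta\|_F\le R\|\Delta\|_F+\bigl\|\hat E[\tanh(\bar Wx)x^\T]-a\bar W\bar C^{l-1}\bigr\|_F+\bigl\|\langle hv^\T\rangle_{\bar W}-\bar WH(\bar W)\bigr\|_F .
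\]
This requires no information about the Gibbs measure at the true weights.

The last term has bounded expectation by Eq.~(\ref{cov}), uniformly in $t$. In the middle term, Eq.~(\ref{bessel}) shows that replacing $x$ by $\bar x$ costs at most
\[
\bigl(R^{1/2}\|\bar W\|+\|\hat E\bar h\bar h^\T\|^{1/2}\bigr)\bigl(\hat E\|x-\bar x\|^2\bigr)^{1/2}.
\]
By Proposition~\ref{layer} applied to $S_l(t)$ and the sampling bound, both $\|\hat E\bar h\bar h^\T\|$ and $\|\hat E\bar h\bar x^\T-a\bar W\bar C^{l-1}\|_F$ have bounded expectation on $\mathcal E$, uniformly in $t$. The two error terms therefore have time integrals $O_P(1)$. Since $\Delta(0)=0$, Gr\"onwall's inequality gives
\begin{equation}\label{close}
\sup_{t\le T}\|W(t)-\bar W^l(t)\|_F=O_P(1).
\end{equation}
Finally, $\|x^l-\bar x^l\|\le\|\Delta(T)x\|+\|\bar W^l(T)\|\,\|x-\bar x\|$. Both averages of $\|\Delta(T)x\|^2$ are at most $R\|\Delta(T)\|_F^2$. This proves Eq.~(\ref{ind}) for $l$.

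\textit{Conclusion.} Equations~(\ref{bessel}) and~(\ref{ind}) and regularity give $\|C^l-\bar C^l\|_F=O_P(1)$. The functions $k_l$ and $F_l$ are Lipschitz, so they are also Lipschitz in Frobenius norm on symmetric matrices. Equations~(\ref{ref}) and~(\ref{close}) now give Eq.~(\ref{law}), with $U_l=O_lV_lO_{l-1}^\T$.

The Hoffman-Wielandt inequality gives the convergence of the spectral laws, and hence of $D^l/N$. Since $O_l$ is Haar distributed, $\sum_i(\bar C^l_{ii}-\tau\Omega_l)^2$ has bounded expectation. Therefore $N\Sigma^l\simeq\tau[(C^l)^2]-(\tau C^l)^2\simeq\Var\rho_l$. \eop

The same comparison justifies the remark about the teacher's features. The matrix $\bar W^1(T)(W^0)^\T$ has bounded norm and is left invariant under rotations, so its largest entry tends to zero in probability. By Eq.~(\ref{close}), for each $\eta>0$ only $O_P(1)$ pairs of student and teacher weight vectors have an overlap exceeding $\eta$ in absolute value.

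\end{document}
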